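# Linear RNNs Provably Need Over-Parameterization to Learn Linear Dynamic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear RNN can be trained in polynomial time to compete with every stable linear system, on any bounded data distribution, if its width is polynomial in the memory $\tau=1/(1-\rho)$ of the system. Yet a system of order $n$ can be represented with $n$ states. We prove that no efficient algorithm closes this gap. Under the randomized Exponential Time Hypothesis, for every $\delta>0$ and every polynomial time bound, there is a *constant* $n$ such that learning order-$n$ systems requires width $\tau^{1-\delta}$. Width $\widetilde O(\tau)$ suffices, so the exponent is optimal. Changing the architecture does not help: for systems of order $\tau^\delta$, an efficient learner of any kind must output models of $\tau^{1-\delta}$ bits. Both results rest on a tight hardness theorem for sparse linear regression. With $p$ unknowns, it is hard to distinguish equations that have a solution of constant sparsity from equations that have no approximate solution of sparsity $p^{1-\delta}$.

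## I. Introduction

Convergence proofs for neural networks usually require a student much larger than its teacher. It is rarely known whether the extra size is needed by the proof, by gradient descent, or by every efficient algorithm. We settle this for linear recurrent networks.

Consider a teacher of order $n$ and a student of width $m$, both started at zero:
$$
\begin{aligned}
h_t&=\mathbf Ch_{t-1}+\mathbf Dx_t, & \tilde y_t&=\mathbf Gh_t,\\
h'_t&=\mathbf Wh'_{t-1}+\mathbf Ax_t, & \hat y_t&=\mathbf Bh'_t .
\end{aligned}\tag{1}
$$
Wang et al. [1] give a polynomial-time guarantee for SGD in this model, for arbitrary bounded data and a large class of convex losses. Their width is polynomial in the teacher's memory $\tau$, however small $n$ is. They ask how wide the student has to be. A more careful algorithm could conceivably find the teacher's few modes and keep only those. This leads to two questions.

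- *What is the smallest width at which any polynomial-time algorithm learns a low-order system?*
- *Can an efficient learner get a much smaller model from a nonlinear or non-recurrent architecture?*

The answer to the first is $\tau^{1\pm o(1)}$, and the answer to the second is no. In the distribution-free setting, the size of a plain delay line is essentially optimal.

## II. Problem Formulation

Our lower bounds already hold with scalar inputs and outputs. Let $\mathcal S(n,\tau,c)$ be the set of teachers of order at most $n$ with
$$\|\mathbf G\|\le1,\qquad \|\mathbf C^k\mathbf D\|\le c\rho^k\quad(k\ge0),\qquad \rho=1-1/\tau .$$
Inputs $x\in[-1,1]^T$ and labels in $[-1,1]$ come from an unknown distribution. We consider two risks:

- the *terminal risk* $\mathbb E\,L(y,\hat y_T)$, with one label per sequence;
- the *averaged risk* $\mathbb E\,\frac1T\sum_tL(y_t,\hat y_t)$ used in [1].

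Let $OPT$ be the infimum of the risk over $\mathcal S(n,\tau,c)$. A *learner* receives $n,\tau,c,T,\epsilon$ and independent samples. With probability at least $2/3$, it must return a predictor of risk at most $OPT+\epsilon$. It may be any randomized algorithm, and the RNN it returns may be dense or unstable.

## III. Our Result

**Theorem 1 (Informal).** *Assume the randomized Exponential Time Hypothesis (ETH), and fix $\delta>0$.*

1. *No polynomial-time learner achieves width $\varphi(n)\,\tau^{1-\delta}\,\mathrm{polylog}(c/\epsilon)$, for any function $\varphi$.*
2. *For $n=\lfloor\tau^\delta\rfloor$, no polynomial-time learner achieves model size $\tau^{1-\delta}\,\mathrm{polylog}(c/\epsilon)$ bits, with any efficiently evaluable architecture.*
3. *SGD on the readout of a delay line achieves width $O(\tau\log(c\tau/\epsilon))$.*

**Remark.** For the terminal risk, the lower bounds cover the square, absolute, hinge and logistic losses at $\epsilon=1/4$. For the averaged risk, they cover the last three at inverse-polynomial $\epsilon$. They do not cover the square loss with a label at every time step.

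### A. Scale of $c$ and the Comparison with Previous Results

Our instances have $T=\tau$ and $c\le\tau^{12}$. They therefore lie in the range where the bounds of [1] are polynomial. For the square loss, rescaling the labels gives the same result with $c=1$ and inverse-polynomial $\epsilon$. We do not exclude widths that depend polynomially on $c/\epsilon$.

The hard inputs are ill-conditioned and non-stationary. There is thus no conflict with guarantees for well-conditioned inputs [2]–[4].

The width in [1] can be lowered to nearly linear in $\tau$ by using a different algorithm. Theorem 1 shows that no initialization, optimizer or subsequent pruning can lower this exponent further.

### B. Our Techniques

An RNN of width $m$ can express at most $m$ well-separated frequencies. This reduces the problem to finding sparse solutions of linear equations. The proof then has three steps.

First, we encode a clique by a chain of small tensors. Each holds one vertex, a linear sketch of the earlier vertices, and a sketch of the later ones. On the support of a sparse solution the sketch can be inverted. Every tensor in the chain then decodes to the same signed measure on vertex tuples, and this measure must live on cliques.

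Second, we repeatedly tensor the system with itself and sketch the result. Tensoring increases the necessary sparsity, and sketching keeps the dimension close to that sparsity.

Third, to handle arbitrary architectures, we hide each coordinate along a secret random direction. A short model cannot use enough of these directions.

The ingredients have precedents. Expander sketches come from compressed sensing [5], and the chain resembles a tensor train [6]. Product amplification goes back to Arora et al. [7], and Umans [8] used dispersers to amplify hardness. Masking secret shares with random keys, in order to bound the size of arbitrary hypotheses, is Hirahara's idea [9]. Our teacher must be linear, so we use Gaussian hidden directions as in [10], together with the polynomial method [11].

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $\|z\|_0$ counts nonzero entries, and $\|M\|_{1\to1}$ is the largest $\ell_1$ norm of a column. We write $\operatorname{tail}_t(z)$ for the $\ell_1$ norm of $z$ after deleting its $t$ entries of largest magnitude. It is $1$-Lipschitz in $\ell_1$. Arrays of unknowns are treated as vectors in these expressions.

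## IV. Related Works

**Learning Linear System.** Hardt, Ma and Recht [2] analyze gradient descent for a restricted class of systems and observe that extreme over-parameterization reduces to regression. Nuclear-norm [3] and moment methods [4] recover low-order systems from well-conditioned inputs. Spectral filtering and its recent extensions [12]–[14] remove the dependence on memory under structural assumptions or by using past outputs. Tsiamis and Pappas [15] prove statistical lower bounds for identifying parameters. Ours are computational and concern prediction.

**Over-Parameterization.** Emami et al. [16] show that wide linear RNNs in the kernel regime behave like weighted convolutions. François, Orvieto and Bach [17] bound the width needed to *represent* a long delay. Our teachers are represented exactly at constant width. The closest analogue is the hardness of finding a small consistent finite automaton [18].

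**Sparse Solutions of Linear Equations.** Amaldi and Kann [19] and Foster, Karloff and Thaler [20] rule out sparsity overhead $2^{\log^{1-\delta}p}$ over the reals, assuming NP has no quasi-polynomial algorithms. Constant-factor parameterized hardness is known over $\mathbb F_2$ [21]. Polynomial factors for nearest codeword and closest vector were announced in 2026 [22], for finite-field or integer unknowns. Theorem 9 below has real unknowns, tolerates error, and separates constant sparsity from $p^{1-\delta}$. Its complexity assumption is stronger than those of [19], [20]. To our knowledge this gap is new.

## V. Problem Setup and Main Results

**Hypothesis H.** For every $\gamma$ there is a $b$ such that no bounded-error randomized algorithm detects a $b$-clique in a $v$-vertex graph in time $O(v^\gamma)$.

Randomized ETH implies H by the standard reduction [23].

As in [1], $L(y,\cdot)$ is convex, with subgradients at $u$ bounded by $l_0(1+|u|)$. Call $L\ge0$ *admissible* if, for $y=\pm1$,

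- $L(y,u)\ge1$ whenever $yu\le0$;
- $L(y,u_0y)\le1/20$ for some fixed $u_0>0$.

The square, absolute, hinge and base-two logistic losses are admissible.

In the next two theorems, assume H and fix an admissible loss, $\delta\in(0,1)$ and $\gamma\ge1$. Use the terminal risk with $T=\tau$ and $\epsilon=1/4$.

**Theorem 2.** *There is a constant $n$ such that no learner for $\mathcal S(n,\tau,\tau^{12})$ runs in time $O(\tau^\gamma)$ and returns a linear RNN of width at most $\tau^{1-\delta}$ for all large $\tau$.*

An *architecture* is a deterministic program that takes a bit string (the model) and $x$, and returns a prediction in time $O(\tau^\gamma)$.

**Theorem 3.** *For every architecture, no learner for $\mathcal S(\lfloor\tau^\delta\rfloor,\tau,\tau^{12})$ runs in time $O(\tau^\gamma)$ and returns a model of at most $\tau^{1-\delta}$ bits for all large $\tau$.*

Both theorems hold even if the labels are $\pm1$ and some teacher has mean square error at most $\tau^{-2}$.

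**Corollary 4.** *Theorems 2 and 3 hold for the averaged risk with $\epsilon=\tau^{-14}/4$, for the absolute loss. They also hold for the averaged hinge and logistic losses with labels in $\{-1,0,1\}$.*

The matching upper bound is folklore; see [2]. We include its proof for completeness.

**Proposition 5.** *For either risk, a linear RNN of width $O(\tau\log(c\tau/\epsilon))$ can be learned in time $\mathrm{poly}(T,\tau,c,1/\epsilon)$. Here $c\ge1$, $\tau\ge2$, $\epsilon\le1$, and $l_0$ is fixed.*

Theorem 1 follows, since $\varphi(n)\tau^{1-\delta}\,\mathrm{polylog}\,\tau\le\tau^{1-\delta/2}$ for fixed $n$ and large $\tau$.

## VI. Preliminary Properties

The lemmas in this section are proved in the Appendix.

### A. Properties of Random Matrix

A *sketch of capacity $s$* is a nonnegative matrix $E$ with column sums one, such that every nonempty set $U$ of at most $s$ columns has the following properties.

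**(S1)** There is a matrix $J$ with $\|J\|_{1\to1}\le2$ and $\mathbf 1^\top J=\mathbf 1^\top$, such that $JEz=z$ for all $z$ supported on $U$.

**(S2)** $\operatorname{tail}_t(z)\le4\operatorname{tail}_t(Ez)$ for all $z$ supported on $U$ and all integers $t\ge0$.

**Lemma 6.** *Fix $\eta\in(0,1)$ and let $d=8\lceil3/\eta\rceil$. Let $E$ have $Y$ rows and at most $Y^2$ independent columns, each the average of $d$ independent random standard basis vectors. With probability $1-O_\eta(1/Y)$, it is a sketch of capacity $Y^{1-\eta}$.*

### B. Properties of Linear RNN

Given $P$, put $N=2P+1$ and $T=\tau=2N$. Define
$$\Delta=\operatorname{diag}(\rho^k)_{0\le k<\tau},\qquad \Phi_{kj}=\cos(2\pi jk/N)\quad(0\le k<\tau,\ 1\le j\le P).$$
Then $\Phi^\top\Phi=NI$ and $\|\Delta^{-1}\|\le3$. The *response* of an RNN is $f=(\mathbf B\mathbf W^k\mathbf A)_{0\le k<\tau}$, so that $\hat y_\tau=\sum_kf_kx_{\tau-k}$.

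**Lemma 7.**

*(a) For $w\in\mathbb R^P$, the vector $\Delta\Phi w$ is the response of a teacher in $\mathcal S\big(2\|w\|_0,\tau,\sqrt{\|w\|_0}\,\|w\|\big)$.*

*(b) Let $f$ be the response of an RNN of width $m$. Write $\Delta^{-1}f=\Phi z+g^\perp$ with $\Phi^\top g^\perp=0$. Then $\operatorname{tail}_m(z)\le\sqrt N\|g^\perp\|$.*

We design Gaussian inputs and then make them bounded and rational. For $a\in\mathbb R^\tau$, define $x(a)_{\tau-k}$ by clipping $a_k/\tau$ to $[-1,1]$ and rounding to the nearest multiple of $2^{-\tau}$.

**Lemma 8.** *Let $y$ be a uniform sign. Let $a$ be a linear function of $y$ and polynomially many independent standard normals, with coefficients computable to any precision in polynomial time. Suppose that, given $y$, every $a_k$ has mean $O(1)$ and variance between $\tau^{-O(1)}$ and $O(1)$. Then for large $\tau$:*

*(a) $(x(a),y)$ can be sampled in polynomial time to total variation distance $2^{-\tau}$.*

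*(b) Outside an event of probability $e^{-\tau}$, every RNN satisfies $|\tau\hat y_\tau-\langle f,a\rangle|\le\tau2^{-\tau}\|f\|_1$ on input $x(a)$.*

## VII. Proof of Theorem 2

The main step is the following reduction. Throughout, $b\ge2$ and $\delta$ are fixed, and $v$ is large in terms of them.

**Theorem 9.** *There are a constant $\Gamma=\Gamma(b,\delta)$ and a randomized algorithm with the following properties. Given a graph on $[v]$, it runs in time $v^{O(1/\delta)}$ and outputs a rational matrix $M$ with $p$ columns, where $v\le p\le v^{16/\delta}$. The matrix has at most $\Gamma p$ rows, and $\|M\|_{1\to1}\le5$.*

*(i) If the graph has a $b$-clique, there is $z^*$ with $Mz^*=0$, $z_1^*=1$ and $\|z^*\|_0,\|z^*\|_1\le\Gamma$.*

*(ii) Otherwise, with probability $1-o(1)$, every $z\in\mathbb R^p$ satisfies*
$$|z_1|\le\Gamma\big(\|Mz\|_1+\operatorname{tail}_s(z)\big),\qquad s=\lfloor p^{1-\delta}\rfloor.\tag{2}$$

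The exponents of $v$ do not depend on $b$. Applied to the equations $Mz=0$, $z_1=1$, this is the sparse regression result in the abstract. We first prove a version with a smaller gap.

**Lemma 10.** *In randomized time $v^{O(1)}$ one can construct a matrix $M_0$ with $p_0=O_b(v^4)$ columns, and a functional $\operatorname{mass}(z)$ that sums a fixed set of coordinates. Each column has $O(1)$ nonzero entries, and $\|M_0\|_{1\to1}\le3$.*

*If there is a $b$-clique, some $z^0$ with $\|z^0\|_0,\|z^0\|_1\le2^{O(b)}$ satisfies $M_0z^0=0$ and $\operatorname{mass}(z^0)=1$. Otherwise, with probability $1-o(1)$, every $z$ satisfies*
$$|\operatorname{mass}(z)|\le\Gamma_0\big(\|M_0z\|_1+\operatorname{tail}_{s_0}(z)\big),\tag{3}$$
*where $s_0=\lfloor\sqrt v/2\rfloor$ and $\Gamma_0=4b^22^b$.*

**Proof.** By Lemma 6, draw $E:\mathbb R^v\otimes\mathbb R^v\to\mathbb R^v$. It is a sketch of capacity $\sqrt v$ with probability $1-o(1)$.

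*Equations.* A *chain* consists of unknown tensors $Z_1,\dots,Z_b\in(\mathbb R^v)^{\otimes3}$, subject to
$$(E\otimes I)Z_j=(I\otimes E)Z_{j+1},\qquad1\le j<b.\tag{4}$$
We use one main chain $(Z_j)$ and one auxiliary chain $(Z_j^{i,q})_j$ for each $i\in[b]$ and $q\in[v]$.

Let $\Pi_q$ keep the entries of a tensor whose middle index is $q$. Let $\Omega_q$ keep those whose middle index is not adjacent to $q$; a vertex is not adjacent to itself. Add the equations
$$Z_i^{i,q}=\Pi_qZ_i,\qquad \Omega_qZ_j^{i,q}=0\quad(j\ne i).\tag{5}$$
Let $M_0z$ list the residuals of (4) and (5), and let $\operatorname{mass}(z)$ be the sum of the entries of $Z_1$. Each unknown occurs in at most two tensor equations of type (4) and one of type (5). This gives the stated bounds on the columns.

*Completeness.* Given a clique $\sigma_1,\dots,\sigma_b$, put $\ell_0=r_{b+1}=e_1$ and
$$\ell_j=E(\ell_{j-1}\otimes e_{\sigma_j}),\qquad r_j=E(e_{\sigma_j}\otimes r_{j+1}),\qquad Z_j=\ell_{j-1}\otimes e_{\sigma_j}\otimes r_{j+1}.$$
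Both sides of (4) equal $\ell_j\otimes r_{j+1}$. Set $Z_j^{i,\sigma_i}=Z_j$, and set the other auxiliary chains to zero. Then (5) holds. Each $Z_j$ is a probability vector with at most $d^{b-1}$ nonzero entries.

*Soundness.* First suppose $0<\|z\|_0\le s_0$, and put $\varepsilon=\|M_0z\|_1$. Let $U$ contain the first index pair and the last index pair of every nonzero tensor entry. Then $|U|\le2s_0\le\sqrt v$. Take $J$ from (S1).

Define maps from $\mathbb R^v$ to $(\mathbb R^v)^{\otimes j}$ by
$$\Lambda_0=\Lambda_0'=\mathbf 1^\top,\qquad \Lambda_j=(\Lambda_{j-1}\otimes I)J,\qquad \Lambda_j'=(I\otimes\Lambda_{j-1}')J.$$
Define the decoder
$$\mathcal D_j=\Lambda_{j-1}\otimes I\otimes\Lambda_{b-j}':(\mathbb R^v)^{\otimes3}\to(\mathbb R^v)^{\otimes b}.$$
These maps preserve the sum of the entries. Since $\|\cdot\|_{1\to1}$ is multiplicative under tensor products, $\|\mathcal D_j\|_{1\to1}\le2^b$.

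The map $JE$ is the identity on vectors supported in $U$. Hence, in every chain,
$$\mathcal D_jZ_j-\mathcal D_{j+1}Z_{j+1}=(\Lambda_j\otimes\Lambda_{b-j}')\big[(E\otimes I)Z_j-(I\otimes E)Z_{j+1}\big].\tag{6}$$
The operator in front of the bracket also has norm at most $2^b$.

Put $\mu=\mathcal D_1Z_1$, a signed measure on $[v]^b$. Let $\Pi_q^i$ and $\Omega_q^j$ act like $\Pi_q$ and $\Omega_q$ on coordinates $i$ and $j$ of $[v]^b$. A decoder leaves the middle index untouched, so $\mathcal D_i\Pi_q=\Pi_q^i\mathcal D_i$ and $\mathcal D_j\Omega_q=\Omega_q^j\mathcal D_j$. For $i\ne j$, therefore,
$$
\begin{aligned}
\Omega_q^j\Pi_q^i\mu={}&\Omega_q^j\Pi_q^i(\mu-\mathcal D_iZ_i)+\Omega_q^j\mathcal D_i(\Pi_qZ_i-Z_i^{i,q})\\
&+\Omega_q^j(\mathcal D_iZ_i^{i,q}-\mathcal D_jZ_j^{i,q})+\mathcal D_j\Omega_qZ_j^{i,q}.
\end{aligned}
$$
Take $\ell_1$ norms and sum over $q$. The first and third terms are controlled by (6); for the first, note that the $\Pi_q^i$ have disjoint supports. The second and fourth terms are controlled by the residuals of (5). The four terms use disjoint sets of equations, so
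$$\sum_{\sigma:\ \sigma_i\text{ not adjacent to }\sigma_j}|\mu(\sigma)|\le2^b\varepsilon .$$
If there is no clique, every $\sigma$ occurs in this sum for some pair $i\neq j$. Thus
$$|\operatorname{mass}(z)|=|\mathbf 1^\top\mu|\le b^22^b\varepsilon .$$

For general $z$, apply this bound to its $s_0$ largest entries. The truncation changes the mass by at most $\operatorname{tail}_{s_0}(z)$ and the residual by at most $3\operatorname{tail}_{s_0}(z)$. This proves (3). ∎

**Proof of Theorem 9.** Put $h=\lceil10/\delta\rceil$, $Y=v^h$ and $H=3h$. By Lemma 6, draw a new map $E:\mathbb R^{Y\times p_0}\to\mathbb R^Y$. It has capacity $Y^{1-\delta/2}$ with probability $1-o(1)$.

The unknowns are a scalar $z_1$ and matrices $X_1,\dots,X_H\in\mathbb R^{Y\times p_0}$. Let $c_j\in\mathbb R^Y$ list the masses of the rows of $X_j$. The equations are
$$M_0(\text{each row of each }X_j)=0,\qquad c_1=z_1e_1,\qquad c_{j+1}=E(X_j)\quad(j<H).$$
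Let $M$ be their matrix, with zero rows removed. Each column has $O_\delta(1)$ nonzero entries and $\ell_1$ norm at most $5$. Also $p=1+HYp_0\le v^{h+5}$, which gives $s\le Y^{1-\delta/2}$.

Given a clique, set $z_1=1$ and $c_1=e_1$. Recursively set $X_j=c_j\otimes z^0$ and $c_{j+1}=E(X_j)$. Each step multiplies the sparsity and the $\ell_1$ norm by at most a constant. This proves (i).

For (ii), first let $\|z\|_0\le s$, and put $\varepsilon=\|Mz\|_1$. Mark the $t$ largest entries of $X_j$. At most $\lfloor t/s_0\rfloor$ rows contain more than $s_0$ marks. Applying (3) to every other row gives
$$\operatorname{tail}_{\lfloor t/s_0\rfloor}(c_j)\le\Gamma_0\big(\varepsilon+\operatorname{tail}_t(X_j)\big).\tag{7}$$
Since $X_{j-1}$ is $s$-sparse, (S2) gives
$$\operatorname{tail}_t(X_{j-1})\le4\big(\operatorname{tail}_t(c_j)+\varepsilon\big).\tag{8}$$
Put $\beta_j=\varepsilon+\operatorname{tail}_{s_0^j-1}(X_j)$. Since $s_0^H>Y\ge s$, we have $\beta_H=\varepsilon$. By (7) and (8),
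$$\beta_{j-1}\le4\Gamma_0\beta_j+5\varepsilon\le9\Gamma_0\beta_j .$$
Finally, (7) with $j=1$ and $t=s_0-1$ gives $\|c_1\|_1\le\Gamma_0\beta_1$. Hence
$$|z_1|\le\varepsilon+\|c_1\|_1\le(9\Gamma_0)^H\varepsilon .$$
Truncating a general $z$ to its $s$ largest entries gives (2). ∎

**Proof of Theorem 2.** Apply Theorem 9 with $\delta/2$ in place of $\delta$. Take $P=p$ in Section VI-B, so that $\tau^{1-\delta}\le s$. Put $R=\tau^3$ and $\nu=\tau^{-5}$. For a uniform sign $y$ and independent standard normal vectors $\xi,\xi',\xi''$, set
$$a=\Delta^{-1}\Big[\tfrac1N\Phi\big(M^\top\xi+ye_1/R\big)+\big(I-\tfrac1N\Phi\Phi^\top\big)\xi'+\nu\xi''\Big].$$
The data are $(x(a),y)$. Lemma 8 applies because $\|M\|\le5\sqrt p$.

*Suppose there is a clique.* By Lemma 7(a), $f^*=\tau R\,\Delta\Phi z^*$ is the response of a teacher of order at most $n=\lceil2\Gamma\rceil$, with $c=O(\tau^4)$. Moreover,
$$\langle f^*,a\rangle/\tau=y+R\nu\langle\Phi z^*,\xi''\rangle .$$
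The last term has variance $O(\tau^{-3})$. By Lemma 8(b), the teacher's mean square error is at most $\tau^{-2}$.

*Suppose there is no clique and (2) holds.* Let $f\ne0$ be the response of any RNN of width at most $s$. Decompose it as in Lemma 7(b). Given $y$, the variable $\langle f,a\rangle$ is normal with mean $yz_1/R$ and variance
$$\varsigma^2=\|Mz\|^2+\|g^\perp\|^2+\nu^2\|\Delta^{-1}f\|^2 .$$
By (2) and Lemma 7(b),
$$|z_1|\le\Gamma\big(\sqrt{\Gamma p}\,\|Mz\|+\sqrt N\|g^\perp\|\big)\le\tau\varsigma .$$
The mean thus has magnitude at most $\varsigma/\tau^2$. Since $\|f\|_1\le\sqrt\tau\,\varsigma/\nu$, the error in Lemma 8(b) is also at most $\varsigma/\tau^2$. Consequently
$$\Pr[y\hat y_\tau>0]\le\tfrac12+\tfrac1\tau .\tag{9}$$
This also holds for $f=0$.

*Deciding the graph.* Run the supposed learner for its allotted time. If it returns a model within the size limit, estimate $\Pr[y\hat y_\tau>0]$ from $\tau$ fresh samples, and accept if the estimate exceeds $0.6$. Reject in all other cases.

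If there is a clique, the teacher multiplied by $u_0$ has risk at most $1/20+O(1/\tau)$. With probability at least $2/3-o(1)$, the learner's risk is then at most $1/3$. By admissibility its accuracy is at least $2/3$, and we accept. If there is no clique, (9) shows that we accept with probability $o(1)$.

The running time is $v^{O(\gamma/\delta)}$, with an exponent independent of $b$. Choosing $b$ from Hypothesis H gives a contradiction. ∎

## VIII. Proof of Theorem 3

Apply Theorem 9 with $\delta/3$, so that $s=\lfloor p^{1-\delta/3}\rfloor$. Set
$$R=p^9,\qquad \nu=p^{-12},\qquad \lambda=\Big\lceil\frac{32p}{s}\ln\frac{4p}{\nu}\Big\rceil,\qquad \Sigma=\frac{M^\top M}{50p}+\nu^2I .$$
Then $\nu^2I\preceq\Sigma\preceq I$.

Draw independent uniform keys $\kappa_1,\dots,\kappa_p\in\{\pm\lambda^{-1/2}\}^\lambda$, once for the whole distribution. Let $K\in\mathbb R^{p\lambda\times p}$ be block diagonal with these columns, so that $K^\top K=I$. For real $t$, let $\mathcal P_{K,t}$ be the law of
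$$\omega=Ku+(I-KK^\top)\xi,\qquad u\sim\mathcal N(te_1,\Sigma),\quad \xi\sim\mathcal N(0,I),$$
with $u$ and $\xi$ independent.

Take $P=p\lambda$ in Section VI-B. Then $\tau=O(p^{1+\delta/3}\log p)$, and hence
$$\tau\le p^2,\qquad 2\Gamma\lambda\le\lfloor\tau^\delta\rfloor,\qquad \tau^{1-\delta}\le s/10 .$$
The data are $(x(a),y)$, where $y$ is a uniform sign, $\omega\sim\mathcal P_{K,y/R}$ and $a=\Delta^{-1}\Phi\omega/N$. The covariance of $\omega$ lies between $\nu^2I$ and $I$, and every row of $\Phi$ has norm at least one. Lemma 8 therefore applies.

Suppose there is a clique. The response $f^*=\tau R\,\Delta\Phi Kz^*$ belongs to a teacher of order at most $2\Gamma\lambda$, with $c=O(\tau^{11})$. We have $\langle f^*,a\rangle/\tau=R\langle z^*,u\rangle$. Given $y$, this has mean $y$ and variance $R^2\nu^2\|z^*\|^2=O(p^{-6})$. The teacher's mean square error is again at most $\tau^{-2}$.

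Now suppose there is no clique and (2) holds. We show that, with probability $1-o(1)$ over the keys, *every* model of at most $s/10$ bits satisfies (9). The decision procedure of Section VII then finishes the proof.

A model defines a function $\psi(\omega)$, equal to $1$ when its prediction is positive and $-1$ otherwise. This function does not depend on $K$. Let $F_t$ be the density of $\mathcal N(te_1,\Sigma)$ relative to the standard Gaussian. Then
$$\Psi(t):=\mathbb E_{\mathcal P_{K,t}}\psi=\langle\psi,F_t\circ K^\top\rangle,$$
where inner products of functions refer to the standard Gaussian.

Expand $F_t$ in orthonormal Hermite polynomials, with coefficients $\widehat F_t(\alpha)$ for $\alpha\in\mathbb N^p$. Let $F_t^{\rm lo}$ contain the terms with $\|\alpha\|_0\le s$, and let $F_t^{\rm hi}$ contain the rest. Split $\Psi=\Psi^{\rm lo}+\Psi^{\rm hi}$ accordingly.

**Lemma 11.** *For fixed $\psi$ and $t\in[-1,1]$, we have $\mathbb E_K|\Psi^{\rm hi}(t)|\le e^{1-s/5}$.*

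**Proof.** Let $K'$ be an independent copy of $K$, and put $\chi_i=\langle\kappa_i,\kappa_i'\rangle$. Multiply $F_t^{\rm hi}\circ K^\top$ by the sign of $\Psi^{\rm hi}(t)$, average over $K$, and apply Cauchy–Schwarz against $\psi$. This gives
$$
\big(\mathbb E_K|\Psi^{\rm hi}(t)|\big)^2\le\mathbb E_{K,K'}\big|\langle F_t^{\rm hi}\circ K^\top,F_t^{\rm hi}\circ K'^\top\rangle\big|
\le\sum_{\|\alpha\|_0>s}\widehat F_t(\alpha)^2\prod_i\mathbb E|\chi_i|^{\alpha_i}.
$$
The second step uses the Hermite identity for pairs of standard normals with correlation $\chi_i$.

Put $r=\sqrt{s/(16p)}\le1/4$ and $\theta=\nu/p$. Hoeffding's inequality gives $\Pr[|\chi_i|>r]\le2e^{-\lambda r^2/2}\le\theta/2$. Thus $2\,\mathbb E|\chi_i|^j\le(2r)^j+\theta$ for $j\ge1$. The last sum is therefore at most
$$2^{-s}\sum_{U\subseteq[p]}\theta^{|U|}\sum_\alpha\widehat F_t(\alpha)^2\prod_{i\notin U}(2r)^{\alpha_i}.\tag{10}$$

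Fix $U$. Let $Q$ be diagonal, with entries $1$ on $U$ and $\sqrt{2r}$ elsewhere, and put $V=Q(I-\Sigma)Q$. Replacing $u$ by $Qu$ plus independent $\mathcal N(0,I-Q^2)$ noise multiplies $\widehat F_t(\alpha)$ by $\prod_iQ_{ii}^{\alpha_i}$. The inner sum in (10) is thus the squared norm of the relative density of $\mathcal N(tQe_1,I-V)$. Gaussian integration evaluates it as
$$\det(I-V^2)^{-1/2}\exp\big(t^2e_1^\top Q(I+V)^{-1}Qe_1\big).$$
We have $0\preceq V\preceq(1-\nu^2)Q^2$. Hence all eigenvalues of $V$ are at most $1-\nu^2$, and all but $|U|$ of them are at most $2r$. The last display is therefore at most
$$e\,\nu^{-|U|}(1-4r^2)^{-p/2}\le e\,\nu^{-|U|}e^{s/4}.$$
So (10) is at most $2^{-s}e^{1+s/4}(1+\theta/\nu)^p\le e^{2-2s/5}$. ∎

**Lemma 12.** *For every $K$ and $\psi$, there is a real polynomial of degree at most $5p^3$ within $1/R$ of $\Psi^{\rm lo}$ on $[-1,1]$.*

**Proof.** By inclusion–exclusion, $F_t^{\rm lo}$ is a sum, with signs, of at most $3^p$ functions $F_t^S$. Here $|S|\le s$, and $F_t^S$ is the relative density of the marginal $u_S$. If $1\notin S$, this density does not depend on $t$.

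Suppose $1\in S$. For $z$ supported on $S$, inequality (2) gives
$$z_1^2\le\Gamma^3p\,\|Mz\|^2\le p^3z^\top\Sigma z .$$
Equivalently, $e_1^\top\Sigma_{SS}^{-1}e_1\le p^3$. The Gaussian density of $u_S$ is entire in $t$. For complex $t$, the integral of its absolute value is
$$\exp\big((\operatorname{Im}t)^2\,e_1^\top\Sigma_{SS}^{-1}e_1/2\big).$$
Since $|\psi|\le1$, the function $\Psi^{\rm lo}$ is entire and is bounded by $3^pe^{2p^3}\le e^{3p^3}$ on $|t|=2$. By Cauchy's estimates, its Taylor polynomial of degree $5p^3$ has error at most $e^{3p^3}2^{-5p^3}\le1/R$ on $[-1,1]$. ∎

Apply Lemma 11 and Markov's inequality to each of the at most $2^{1+s/10}$ models and each grid point $t=j/R$ with $|j|\le R$. Except with probability
$$(2R+1)\,R\,2^{1+s/10}e^{1-s/5}=o(1),$$
all of them satisfy $|\Psi^{\rm hi}(t)|\le1/R$. Fix such keys and any model. Let $g$ be the polynomial from Lemma 12. On the grid we have $|g-\Psi|\le2/R$, so $|g|\le2$ there.

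The Markov brothers' inequality states that $\|g'\|_\infty\le(\deg g)^2\|g\|_\infty$ on $[-1,1]$. Hence
$$\|g\|_\infty\le2+\frac{25p^6}{2R}\|g\|_\infty,$$
which gives $\|g\|_\infty\le4$ and $\|g'\|_\infty\le100p^6$. Finally,
$$\Pr[y\hat y_\tau>0]\le\frac12+\frac{\Psi(1/R)-\Psi(-1/R)}4\le\frac12+\frac{50p^6+1}{R}\le\frac12+\frac1\tau .$$
This is (9), and Theorem 3 follows. ∎

## IX. Conclusion

Under randomized ETH, the width needed for efficient distribution-free learning of stable linear systems is $\tau^{1\pm o(1)}$, even when the teacher has constant order. The polynomial dependence on memory in [1] is therefore unavoidable at that level of generality. For teachers of order $\tau^\delta$, the same obstruction applies to the size of every efficiently evaluable model.

Our bounds concern model size on worst-case inputs. They give no lower bound on the number of samples, and we have not derived them from NP-hardness alone.

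## Appendix

### Proof of Lemma 6

Let $\mathcal R(U)$ be the set of rows chosen by the columns in $U$. Suppose $|U|=t\le Y^{1-\eta}$ and $|\mathcal R(U)|<7dt/8$. Then at least $dt/8$ of the $dt$ choices repeat an earlier choice. The probability that this happens for some $U$ of size $t$ is at most
$$Y^{2t}2^{dt}(dt/Y)^{dt/8}\le\big(O_\eta(1/Y)\big)^t .$$
Summing over $t$, we may assume $|\mathcal R(U)|\ge7d|U|/8$ whenever $|U|\le Y^{1-\eta}$. Fix such a nonempty $U$. By Hall's theorem, we can give each column in $U$ a private set of $7d/8$ of its rows, with these sets disjoint.

*(S1).* Let $J_0$ send each private row to its owner, and every other row to a fixed element of $U$. Let $E_U$ be the restriction of $E$ to $U$. The matrix $J_0E_U$ is column-stochastic, with diagonal entries at least $7/8$. Thus $\|I-J_0E_U\|_{1\to1}\le1/4$. The matrix $J=(J_0E_U)^{-1}J_0$, padded with zero rows outside $U$, is the required left inverse. It has norm at most $4/3$ and preserves sums of entries.

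*(S2).* Let $W$ index the $t$ largest entries of $Ez$. Start with $U'=\varnothing$. Repeatedly add to $U'$ any column of $U\setminus U'$ that has more than $d/2$ distinct rows in $W'=W\cup\mathcal R(U')$. Each addition enlarges $W'$ by at most $d/2$. At the end,
$$7d|U'|/8\le|\mathcal R(U')|\le t+d|U'|/2,$$
so $|U'|\le t$.

Each $i\in U\setminus U'$ has at least $3d/8$ private rows outside $W'$. Let $\zeta$ equal $\operatorname{sign}(z_i)$ on those rows, and zero on all remaining rows. For $i\in U'$ we have $(E^\top\zeta)_i=0$. For $i\in U\setminus U'$, at most $d/8$ of its choices fall outside its private set, so
$$z_i(E^\top\zeta)_i\ge(3/8-1/8)|z_i| .$$
Therefore
$$\operatorname{tail}_t(z)\le\|z_{U\setminus U'}\|_1\le4\langle\zeta,Ez\rangle\le4\operatorname{tail}_t(Ez).\qquad∎$$

### Proof of Lemma 7

(a) Let $k=\|w\|_0$. For each nonzero $w_j$, give $\mathbf C$ a block equal to $\rho$ times the rotation by $2\pi j/N$. Give $\mathbf D$ the block $(\sqrt k\,w_j,0)^\top$, and give $\mathbf G$ the block $(1/\sqrt k,0)$.

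(b) For $g\in\mathbb R^\tau$, let $\mathcal H(g)=(g_{i+j})_{0\le i,j<N}$. The entries of $\Delta^{-1}f$ are $\mathbf B(\mathbf W/\rho)^k\mathbf A$, so $\mathcal H(\Delta^{-1}f)$ has rank at most $m$.

Multiplying $\mathcal H(\Phi z)$ on both sides by the unitary Fourier matrix makes it diagonal. Its singular values are zero and the numbers $N|z_j|/2$, each taken twice. Also $\|\mathcal H(g^\perp)\|\le\sqrt N\|g^\perp\|$, because each entry of $g^\perp$ appears at most $N$ times.

By Weyl's inequality, at most $m$ of the $|z_j|$ exceed $2\|g^\perp\|/\sqrt N$. Summing the others and using $2P<N$ proves the claim. ∎

### Proof of Lemma 8

Gaussian tail bounds show that clipping occurs with probability $e^{-\Omega(\tau^2)}$. Without clipping, each input coordinate has rounding error at most $2^{-\tau}$. This gives (b).

For (a), generate $a$ to accuracy $2^{-3\tau}$ in polynomial time, with failure probability at most $2^{-2\tau}$. Each coordinate has density at most $\tau^{O(1)}$. The approximation therefore changes a rounded coordinate with probability at most $\tau^{O(1)}2^{-2\tau}$. ∎

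### Proof of Corollary 4

Use the inputs and the sign $y$ from the corresponding theorem. For the hinge and logistic losses, set $y_t=0$ for $t<\tau$ and $y_\tau=y$. The averaged risk is a constant plus $1/\tau$ times the terminal risk, so the previous proofs apply.

For the absolute loss, let $y_1,\dots,y_{\tau-1}$ be independent uniform signs, and let $y_\tau=\tau^{-13}y$. Multiply the teacher by $\tau^{-13}$, so that all its outputs lie in $[-1,1]$. At each time $t<\tau$ its expected loss is exactly $1$, which is the minimum possible. At time $\tau$ its expected loss is at most $\tau^{-14}$.

If there is a clique, excess risk at most $\tau^{-14}/4$ therefore implies
$$\mathbb E|\hat y_\tau-\tau^{-13}y|\le\tau^{-13}(1/4+1/\tau).$$
Hence $\Pr[y\hat y_\tau>0]\ge2/3$. Without a clique, (9) is unchanged. The same decision procedure applies. ∎

### Proof of Proposition 5

Let the hidden state store the last $m$ inputs. A teacher's outputs are bounded by $c\tau$, and truncating its response after $m$ taps changes them by at most $c\tau e^{-m/\tau}$. Choose $m=O(\tau\log(c\tau/\epsilon))$ so that
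$$l_0(1+c\tau)\,c\tau e^{-m/\tau}\le\epsilon/2 .$$
The truncated response lies in the ball of radius $c\sqrt\tau$. On this ball the risk is convex in the readout, and stochastic subgradients have norm at most $l_0(1+c\sqrt{\tau m})\sqrt m$. Averaged projected SGD reaches expected excess risk $\epsilon/6$ over the ball in polynomially many steps. By Markov's inequality, its risk is at most $OPT+\epsilon$ with probability at least $2/3$. ∎
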